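# Lossless aggregation of failure configurations for resource allocation problems in stochastic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Allocating resources over a network with unreliable links requires an expectation over exponentially many failure configurations, and the usual remedy is to sample them. In this work we ask how many configurations are needed when no error is allowed. For two-stage producer–consumer problems with integer capacities we determine this number in the worst case. It depends only on the terminals, and for $m$ unit producers and one large consumer it is exactly $\lfloor e\cdot m!\rfloor$. We also show how to compute with the same compressed information when failures are independent. On networks of treewidth $w$, the whole distribution of the second-stage profit can be found exactly in time $2^{O(w\log w)}(UW)^{w+O(1)}$ times a polynomial, where $U$ bounds the contracted volume and $W$ the prices. The direct dynamic program has a doubly exponential bound. Finally, we show that the dependence on $w$ and on $U$ is optimal under the exponential time hypotheses.

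## 1 Introduction

Contracts for the delivery of power, goods or bandwidth are often signed before anyone knows which links of the network will work. Once the failures are observed, the operator routes what it can and settles the rest at less favorable prices. Choosing the contracts is a two-stage stochastic program with one flow problem for every failure configuration.

Hauskrecht and Singliar [11] proposed to replace the full configuration space by a small set of configurations, and analyzed the approximation obtained by drawing this set at random. The focus of this work is on doing so *without loss*. We look for a weighted set of configurations that gives every allocation, at all prices, the same distribution of profit as the full model. We determine how large the set must be, and we show how to build it without enumerating the configurations.

Most scenario reduction methods are approximate [6]. Exact methods merge scenarios with the same recourse value [10], or adapt a partition to the optimum of one objective [16]. Merging is not sufficient for us. A network with $m$ unit producers can behave in $2^{m^2/4}$ different ways, while $\lfloor e\cdot m!\rfloor$ configurations turn out to be enough. The saving comes from linear relations between configurations that behave differently.

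These relations are known in another setting. Derksen and Fink [5] determined the space spanned by the indicator functions of matroid and polymatroid polytopes, and Eur and Larson [7] treated polymatroids in a box. Our Lemma 2 and the count in Theorem 2 adapt that theory to stochastic networks, and we include short direct proofs. A related collapse for bipartite matchings was found by Beniamini and Nisan [3].

Our main algorithmic contribution is to show that the compressed information can be propagated through a network, with both capacities and costs. Earlier exact algorithms for networks of small treewidth $w$ deal with connectivity [17], reachability [15] or fixed logical queries [1]. For flows, the standard summary of a subnetwork consists of the cut values of all subsets of its boundary [9]. Tracking the distribution of this summary gives a bound of $U^{2^{O(w)}}$ states. We reduce this to $2^{O(w\log w)}U^{w+O(1)}$. To our knowledge this is the first singly exponential algorithm for the expected maximum flow in this setting. It also gives a subexponential algorithm on planar networks with polynomially bounded data.

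We begin by formulating the problem. We then treat exact evaluation and exact optimization in turn, and close with examples and matching lower bounds on the running time.

## 2 Two-stage allocation problem

A network has a node set $V$ and links $l$ with integer capacities $\kappa_l\ge0$ and integer unit costs $a_l\ge0$. A link is an arc, or a pair of opposite arcs that fail together. A *configuration* $\mathbf s\in\{0,1\}^k$ tells which of the $k$ unreliable links survive. For reliable links we put $s_l=1$.

A set $T$ of $n$ nodes are *terminals*. Each is a producer or a consumer, and has an integer capacity $c_i\ge1$ and a return price $r_i$. The first stage chooses real contracts $0\le x_i\le c_i$. The second stage chooses a flow $y$ on the surviving links. Its net outflow $b_i$ must lie in $[0,x_i]$ at a producer and in $[-x_i,0]$ at a consumer, and must vanish at all other nodes. We maximize

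$$Q(\mathbf x)=f_0(\mathbf x)+E_{\mathbf s}F(\mathbf x,\mathbf s),\qquad F(\mathbf x,\mathbf s)=\max_y\Big(-\sum_{i\in T}r_ib_i-\sum_l a_ly_l\Big), \tag{1}$$

where $f_0$ is a known linear function. The transportation problem of [11] has no link costs, and we call this case the *basic model*. There, prices $0$ at producers and $1$ at consumers make $F$ the maximum flow. We call these the *flow prices*.

**Two standard formulas.** If the prices lie in $\{0,\dots,W\}$, then $F(\mathbf x,\mathbf s)$ is the minimum over $\pi\in\{0,\dots,W\}^V$ of

$$\sum_{\text{arcs }l=(u,v)}s_l\kappa_l(\pi_v-\pi_u-a_l)_+ +\sum_{\text{producers}}x_i(\pi_i-r_i)_+ +\sum_{\text{consumers}}x_i(r_i-\pi_i)_+ . \tag{2}$$

This is linear programming duality. The potentials can be taken integral by total unimodularity, and clipping them to $[0,W]$ increases no term.

In the basic model, let $z(A)$ be the maximum flow from the producers in $A\subseteq T$ to the consumers outside $A$, given $\mathbf x$ and $\mathbf s$. Write $b(A)=\sum_{i\in A}b_i$. The function $z$ is submodular, and the feasible vectors $b$ are those with $b(T)=0$ and $b(A)\le z(A)$ for all $A$. Each of these bounds is attained [8]. Number the terminals so that $r_1\le\dots\le r_n$, and let $A_j$ consist of the first $j$. The greedy theorem [8] gives

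$$F(\mathbf x,\mathbf s)=\sum_{j=1}^{n-1}(r_{j+1}-r_j)\,z(A_j). \tag{3}$$

**Objective.** Two distributions over configurations, possibly of different networks with the same terminals, are *equivalent* if they give $F(\mathbf x,\cdot)$ the same law for every $\mathbf x$ and all prices. Equivalent distributions have the same function $Q$, the same optimal allocations, and the same value of any risk measure of the profit. We seek an equivalent distribution with the smallest support.

Throughout, $L$ is the input length, probabilities in the input are rational, and $[\,\cdot\,]$ is the indicator of a statement.

## 3 Exact solutions

The idea behind all our upper bounds is to record a random function only along chains of arguments. This discards most of its joint distribution, but retains enough to add independent functions and to minimize.

### 3.1 Exact evaluation

A real function $g$ on $\{0,\dots,W\}^B$ is *$L^\natural$-convex* [14] if

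$$g(\pi)+g(\rho)\ \ge\ g\big(\pi\wedge(\rho+\alpha\mathbf 1)\big)+g\big((\pi-\alpha\mathbf 1)\vee\rho\big) \tag{4}$$

for all $\pi,\rho$ and all integers $\alpha\ge0$. Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. For $W=1$ this is submodularity.

Convex functions of one coordinate, or of the difference of two coordinates, are $L^\natural$-convex [14, Chapter 7]. This covers every term of (2). The operations in (4) act coordinatewise, so the property is preserved by sums and by minimizing over a coordinate.

A *chain* is a sequence of distinct points $\pi^0\le\pi^1\le\dots\le\pi^m$ with $\pi^m\le\pi^0+\mathbf 1$. Thus $m\le|B|$. The *table* of a random function $g$ lists, for every chain, the joint law of $g(\pi^0),\dots,g(\pi^m)$. All our random functions have finitely many outcomes.

**Eliminating a node.** Let $g(\pi,t)$ be $L^\natural$-convex, with last coordinate $t$, and put $h(\pi)=\min_t g(\pi,t)$. Fix a chain $\pi^0,\dots,\pi^m$ and let

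$$H=\big(h(\pi^j)\big)_{j=0}^m,\qquad G_0=\big(g(\pi^j,0)\big)_{j=0}^m .$$

For $0\le t<W$ and $0\le i\le m$, the sequence

$$C_{t,i}:\quad(\pi^0,t),\dots,(\pi^i,t),(\pi^i,t+1),\dots,(\pi^m,t+1)$$

is again a chain. Let $G^-_{t,i}$ list the values of $g$ on $C_{t,i}$ with $(\pi^i,t+1)$ left out. Let $G^+_{t,i}$ list them with $(\pi^i,t)$ left out.

**Lemma 1** *For every vector $\eta$,*

$$[H=\eta]=[G_0=\eta]+\sum_{t,i}\big[g(\pi^i,t+1)<g(\pi^i,t)\big]\Big([G^+_{t,i}=\eta]-[G^-_{t,i}=\eta]\Big). \tag{5}$$

*Consequently, if $g$ is random, the table of $h$ can be computed in one pass over the table of $g$.*

**Proof.** Let $t(\pi)$ be the least minimizer of $g(\pi,\cdot)$. Applying (4) to $(\pi,t+1)$ and $(\pi,t-1)$ with $\alpha=1$ shows that $g(\pi,\cdot)$ is convex. Hence $g(\pi,t+1)<g(\pi,t)$ holds exactly when $t(\pi)>t$.

Suppose $\pi\le\rho+\alpha\mathbf 1$, and apply (4) to $(\pi,t(\pi))$ and $(\rho,t(\rho))$. We obtain

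$$h(\pi)+h(\rho)\ge g\big(\pi,\min\{t(\pi),t(\rho)+\alpha\}\big)+g\big(\rho,\max\{t(\pi)-\alpha,t(\rho)\}\big).$$

Both points on the right must be minimizers, so $t(\pi)\le t(\rho)+\alpha$. With $t_j=t(\pi^j)$, the cases $\alpha=0$ and $\alpha=1$ give

$$t_0\le t_1\le\dots\le t_m\le t_0+1. \tag{6}$$

Now place all points of the chain at level $0$. Raise them to level $1$ one at a time, in the order $\pi^m,\pi^{m-1},\dots,\pi^0$. Then raise them to level $2$ in the same order, and so on. Step $(t,i)$ raises $\pi^i$ from level $t$ to $t+1$, and changes the list of values from $G^-_{t,i}$ to $G^+_{t,i}$.

By (6), $t_i>t$ implies $t_{i+1}>t$, and $t_m>t+1$ implies $t_0>t$. So the steps with $t_i>t$ form an initial segment of the process. At the end of this segment every $\pi^i$ is at level $t_i$, and the list of values is $H$. The sum in (5) therefore telescopes to $[H=\eta]-[G_0=\eta]$.

Each term on the right of (5) depends on the values of $g$ on a single chain. Taking expectations proves the last claim. ∎

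**Complexity analysis.** The lemma leads to the following result, in which the number of terminals is unrestricted.

**Theorem 1** *Suppose that links fail independently and that a tree decomposition of width $w$ is given. Let $\mathbf x$ be integral, and let $U\ge1$ be an integer with $\sum_i x_i\le U$. Then:*

- *If the prices lie in $\{0,\dots,W\}$ with $W\ge1$, the law of $F(\mathbf x,\cdot)$ can be computed exactly in time $2^{O(w\log w)}(UW)^{w+O(1)}L^{O(1)}$.*
- *In the basic model with arbitrary rational prices, $Q(\mathbf x)$ can be computed exactly in time $2^{O(w\log w)}U^{w+O(1)}L^{O(1)}$.*

**Proof.** Costs are nonnegative, so some optimal flow is acyclic and sends at most $U$ units through any node. We may therefore assume $\kappa_l\le U$.

Use a nice tree decomposition with empty leaf and root bags, in which each link and each terminal term of (2) is introduced exactly once. Working upward, associate a random function of the bag's potentials with each bag:

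- At a leaf, take the zero function.
- When a node is introduced, extend the function so that it is constant in the new coordinate.
- When a link or terminal term is introduced, add it.
- At a join, add the functions of the two children.
- When a node is forgotten, minimize over its coordinate.

To keep the values close together, after each addition we apply the following operation to every node $v$ of the bag in turn:

$$g(\pi)\ \leftarrow\ \min_{t}\Big(g(\pi\text{ with }\pi_v\text{ replaced by }t)+U|\pi_v-t|\Big). \tag{7}$$

Operation (7) introduces a fresh copy of $v$, ties it to the old copy by a reliable two-way link of capacity $U$ and cost zero, and forgets the old copy. So the number obtained at the root is the minimum of (2) for a network in which every node has been replaced by a tree of copies. The at most $U$ units that pass through a node can be routed inside its tree. Conversely, contracting the trees turns any flow into a flow of the original network. The number at the root is therefore $F(\mathbf x,\mathbf s)$.

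The algorithm stores only the tables of these functions. Every function is $L^\natural$-convex, has $d\le w+2$ variables, and takes integer values between $0$ and $UWL^{O(1)}$. Operation (7) makes a function $U$-Lipschitz in $\pi_v$ and does not increase its other Lipschitz constants. Hence every function that occurs, also in the middle of (7), is $3U$-Lipschitz in each coordinate.

A chain is determined by its first point and by the step, if any, at which each coordinate rises. So there are at most $(W+1)^d(d+1)^d$ chains. We store the law on a chain in an array indexed by the first value and the successive differences. The array has at most $(6dU+1)^d\,UWL^{O(1)}$ entries. The size of a table is thus within the claimed bound. All its entries are multiples of the reciprocal of the product of the denominators of the failure probabilities, so they have $L^{O(1)}$ bits.

It remains to update the tables. The table of a single term is written down directly. Introducing a node copies entries, since chains project to chains. Forgetting a node is Lemma 1. Two functions that are added depend on disjoint sets of links, so their arrays are convolved, chain by chain. By Kronecker substitution and fast integer multiplication, a convolution takes time $2^{O(d)}$ times nearly linear in the bit size of the array. This proves the first claim.

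For the second claim, (3) expresses $E_{\mathbf s}F$ through $n-1$ expected maximum flows. Each is an instance of the first claim with $W=1$. ∎

Planar networks have tree decompositions of width $O(\sqrt{|V|})$ that can be found in polynomial time. For them the running time is $2^{O(\sqrt{|V|}\log(|V|UW))}L^{O(1)}$.

### 3.2 Exact optimization

We now work in the basic model and put $U=\sum_i c_i$. Let $z_{\mathbf s}$ be the function $z$ for the full contracts $\mathbf x=\mathbf c$. Let $P_{\mathbf s}$ be the corresponding polytope of feasible vectors $b$, which we call the *delivery region*. It lies in the box $R$ with sides $[0,c_i]$ for producers and $[-c_i,0]$ for consumers. For every real allocation,

$$F(\mathbf x,\mathbf s)=\max\{-r\cdot b:\ b\in P_{\mathbf s},\ |b_i|\le x_i\text{ for all }i\}.$$

Take any ordering of the terminals, with prefixes $A_j$, and any integers $0\le\zeta_j\le U$. We call

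$$\Pi=\{b\in R:\ b(T)=0,\ \ b(A_j)\le\zeta_j\text{ for }1\le j<n\}$$

a *pipeline*. It is the delivery region of the network that places the terminals on a line, with forward capacities $\zeta_j$ and backward capacities $U$.

Let $D$ be the number of distinct pipelines. It depends only on the types and capacities of the terminals. The *signature* of a configuration $\mathbf s$ is the vector in $\{0,1\}^D$ with entries $[P_{\mathbf s}\subseteq\Pi]$.

**Lemma 2** *For two distributions over configurations, each of the following conditions implies the others.*

*(a) They are equivalent.*

*(b) They have the same expected signature.*

*(c) They give the same value to $\Pr(b\in P_{\mathbf s})$ for every $b$.*

**Proof.** (a) implies (b). Fix an ordering, take $\mathbf x=\mathbf c$, and choose prices with $r_{j+1}-r_j=(U+1)^{j-1}$. By (3), the numbers $z_{\mathbf s}(A_j)$ are the digits of $F$ in base $U+1$. So the law of $F$ determines their joint law. Finally, $P_{\mathbf s}\subseteq\Pi$ holds exactly when $z_{\mathbf s}(A_j)\le\zeta_j$ for all $j$.

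(b) implies (c). The expected signature gives the joint distribution function of the numbers $z_{\mathbf s}(A_j)$ for every ordering. For a fixed $b$ with $b(T)=0$, it therefore gives the table of the submodular function $A\mapsto z_{\mathbf s}(A)-b(A)$ on $\{0,1\}^T$. Applying Lemma 1 $n$ times yields the law of its minimum. This minimum is zero exactly when $b\in P_{\mathbf s}$.

(c) implies (a). The Euler characteristic $\chi$ is a linear functional on the span of the indicator functions of compact convex sets, and it equals $1$ on every nonempty such set [2, Section I.7]. Let $K=\{b:-r\cdot b\ge\theta,\ |b_i|\le x_i\text{ for all }i\}$. Then

$$\Pr(F\ge\theta)=\Pr(P_{\mathbf s}\cap K\ne\emptyset)=\chi\big(\mathbf 1_K\cdot E_{\mathbf s}\mathbf 1_{P_{\mathbf s}}\big),$$

and (c) determines the right side. ∎

**Number of configurations.** For a set $I$ of terminals, put

$$\Delta(I)=\sum_{J\subseteq I}|J|!\prod_{i\in J}c_i .$$

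**Theorem 2** *Fix the terminals and their capacities. In the basic model:*

- *Every failure distribution, independent or not, on every network is equivalent to a distribution on at most $D$ of its own configurations.*
- *Some network with independent failures has no equivalent distribution on fewer than $D$ configurations, even if they are taken from other networks.*
- *We have $D\le\Delta(T)\le e\cdot n!\prod_i c_i$.*
- *Suppose there is one consumer, whose capacity is at least the total capacity of the set $I$ of producers. Then $D=\Delta(I)$, which equals $\lfloor e\cdot m!\rfloor$ for $m\ge1$ unit producers. In this case $D$ configurations can be necessary just to reproduce the function $Q$ at the flow prices.*

**Proof.** *Upper bound.* The pipeline with all $\zeta_j=U$ contains every delivery region. So all signatures have a $1$ in that coordinate and lie in an affine space of dimension $D-1$. By Carathéodory's theorem, the expected signature is a convex combination of at most $D$ signatures from the support. Lemma 2 gives the equivalence.

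*Lower bound.* Join every ordered pair of terminals by $U$ unreliable arcs of capacity $1$. Every pipeline is then the delivery region of some configuration. List the pipelines in an order that extends inclusion. The matrix with entries $[\Pi'\subseteq\Pi]$ is triangular with unit diagonal, so the signatures of this network span $\mathbb R^D$.

Apply a nonzero linear functional to the expected signature. The result is a polynomial in the failure probabilities, and it is nonzero at some choice of probabilities in $\{0,1\}^k$. Thus the expected signature lies in a given proper subspace only for a null set of probabilities. Only finitely many subspaces are spanned by fewer than $D$ vectors from $\{0,1\}^D$. For almost all failure probabilities the expected signature avoids all of them, and Lemma 2 applies.

*Counting.* Call a polytope *nested* if it is cut out of $\prod_{i\in I}[0,c_i]$ by constraints $y(Z_j)\le\beta_j$, where $Z_0\subsetneq Z_1\subsetneq\cdots$ and the $\beta_j$ are nonnegative integers. We claim that there are exactly $\Delta(I)$ nested polytopes.

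We may start with $Z_0=\emptyset$ and $\beta_0=0$. If $\beta_j\le\beta_{j-1}$, then constraint $j-1$ is redundant. If $\beta_j-\beta_{j-1}\ge c(Z_j\setminus Z_{j-1})$, then constraint $j$ is redundant. Deleting such constraints one at a time leaves the following data:

- a possibly empty set $Z_0$, with $\beta_0=0$;
- a sequence of nonempty blocks $B_j=Z_j\setminus Z_{j-1}$, with increments $d_j=\beta_j-\beta_{j-1}\in\{1,\dots,c(B_j)-1\}$;
- a possibly empty remainder.

Any such data can be recovered from their polytope. The set $Z_0$ consists of the coordinates that vanish on it. In the other coordinates, take the point with $y_i=c_id_j/c(B_j)$ on $B_j$ and $y_i=c_i/2$ on the remainder. It is interior to the box and makes all constraints $j\ge1$ tight. Their normals are linearly independent, so these constraints define exactly the facets that meet the interior of the box.

To count the data, use commuting variables with $t_i^2=0$, and put $\tau=\sum t_i$ and $\gamma=\sum c_it_i$. An arbitrary subset has generating function $e^\tau$. A nonempty block with its increment has generating function $\gamma e^\tau-e^\tau+1$. The count is therefore the coefficient of $\prod_{i\in I}t_i$ in

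$$\frac{e^{2\tau}}{1-(\gamma e^\tau-e^\tau+1)}=\frac{e^\tau}{1-\gamma},$$

which is $\Delta(I)$.

Adding $c_i$ to each consumer coordinate turns every pipeline into the section of a nested polytope on $T$ by one fixed hyperplane. Hence $D\le\Delta(T)\le\prod_i c_i\sum_{j\le n}n!/j!$, which proves the third claim.

*One large consumer.* Here the consumer's coordinate is determined by the others, and its box constraint holds automatically. A prefix that contains the consumer has $b(A_j)\le0$, so its constraint is void. Dropping the consumer's coordinate thus identifies the pipelines with the nested polytopes on $I$. So $D=\Delta(I)$, which for unit producers is $\sum_{j\le m}m!/j!=\lfloor e\cdot m!\rfloor$.

Finally, at the flow prices $F=\min\{x_0,M\}$. Here $x_0$ is the consumer's contract, and $M$ is the maximum flow under the producers' contracts $\mathbf x'$ alone. The function $x_0\mapsto E\min\{x_0,M\}$ determines the law of $M$. In particular it determines the probability that $M=\sum_i x'_i$, which is the probability that $(\mathbf x',-\sum_i x_i')\in P_{\mathbf s}$. So reproducing $Q$ implies condition (c) of Lemma 2, and the lower bound applies. ∎

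**Finding the configurations.** The proof above starts from the full configuration space. Theorem 1 lets us avoid this.

**Theorem 3** *Consider the basic model with independent failures and a given tree decomposition of width $w$. An equivalent distribution on at most $D$ configurations, and an exactly optimal allocation, can be computed deterministically in time $((w+n)U)^{O(w+n)}L^{O(1)}$.*

**Proof.** We first compute the expected signature. Attach a new node $i'$ to each terminal $i$ by a reliable arc of capacity $c_i$, directed towards $i$ for a producer and away from $i$ for a consumer. By the max-flow min-cut theorem, $z_{\mathbf s}(A)$ is the minimum of the link terms of (2) with $W=1$, subject to $\pi_{i'}=0$ for $i\in A$ and $\pi_{i'}=1$ for $i\notin A$.

Put the new nodes in every bag and run the algorithm of Theorem 1 on the link terms, keeping the new nodes at the root. Operation (7) again changes no maximum flow. We obtain the table of $z_{\mathbf s}$, and from it the expected signature. This also works after the states of some links have been fixed.

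Now fix the unreliable links one at a time. We maintain at most $D$ partial configurations, such that the true expected signature is a convex combination of their conditional expected signatures. Splitting each of them on the next link preserves this property and gives at most $2D$ partial configurations.

The weights of such a combination are the nonnegative solutions of a linear system of rank at most $D$. The constant coordinate forces them to sum to $1$. Compute a basic feasible solution and discard the partial configurations of weight zero. The system does not involve earlier weights, so bit lengths do not accumulate. We may use one equation for each ordering and each $\zeta$, since repeated equations do not change the rank.

After $k$ rounds all configurations are complete, and Lemma 2 gives the equivalence. Problem (1) over these configurations is an explicit linear program. Since $D\le e\cdot n!\,U^n$, all steps run within the stated time. ∎

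### 3.3 Practical considerations

**Compressing a sample.** The first claim of Theorem 2 applies to an empirical distribution. A Monte Carlo sample of any size can thus be reduced to $D$ weighted configurations without changing the sample average objective at any allocation. This takes $2^n$ maximum flows per configuration and one basic feasible solution. It needs neither independence nor small treewidth.

**Range of use.** Exact evaluation requires narrow separators and moderate integer volumes. Exact optimization also requires few terminals. Within this range the number of unreliable links affects the running time only polynomially. Outside it, sampling remains the practical choice.

## 4 Evaluation

We assess the methods on explicit networks. Two examples show where the saving comes from, and two reductions show that the running time cannot be substantially improved.

### 4.1 Examples

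Let unit producers 1 and 2 feed one hub, and let unit producers 3 and 4 feed another. Each hub has two unit links to a common node, one reliable and one unreliable. A reliable link of capacity $2$ leads from that node to the consumer.

In the producers' coordinates, $P_{11}$ is the part of the unit cube with $b_1+b_2+b_3+b_4\le2$. The first failure adds the constraint $b_1+b_2\le1$, and the second adds $b_3+b_4\le1$. So $P_{01}\cup P_{10}=P_{11}$ and $P_{01}\cap P_{10}=P_{00}$, which gives

$$\mathbf 1_{P_{01}}+\mathbf 1_{P_{10}}=\mathbf 1_{P_{00}}+\mathbf 1_{P_{11}}.$$

The four regions are different. Yet by Lemma 2, a fair choice between the two single failures is equivalent to a fair choice between no failure and a double failure.

For the second example take $m$ unit producers, with $m$ even. Each producer in the first half has a reliable unit arc to the consumer. Each producer $j$ in the second half has an unreliable unit arc to each producer $i$ in the first half. Suppose that $j$ and the whole first half except $i$ each ship one unit. This is feasible exactly when the arc from $j$ to $i$ survives. So all $2^{m^2/4}$ configurations have different delivery regions, although $\lfloor e\cdot m!\rfloor$ of them suffice.

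### 4.2 Lower bounds

We use the exponential time hypothesis (ETH) and its strong form (SETH). The latter states that there is no $\delta>0$ such that, for every $q$, satisfiability of $q$-CNF formulas on $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$. The first bound below follows quickly from [13]. The second combines all-or-nothing flows [4] with the grouping of variables used in [12].

**Theorem 4** *Consider the exact computation of the expected maximum flow, with independent failures, one producer, one consumer, integer contracts of total $U$, and a given path decomposition of width $w$.*

- *Under ETH it cannot be done in time $2^{o(w\log w)}L^{O(1)}$, even for unit contracts.*
- *Under SETH it cannot be done in time $f(w)\,U^{(1-\epsilon)w}L^{O(1)}$, for any function $f$ and any $\epsilon>0$.*

**Proof.** Under ETH, the connected spanning edge sets of a graph with a given layout of cutwidth $w$ cannot be counted in time $w^{o(w)}L^{O(1)}$. This is [13, Theorem 1.1] at the point $(1,2)$ of the Tutte polynomial.

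Given such a graph on $V$, make each edge a two-way unit link that survives with probability $1/2$, and put the producer at any node. Join every node to a new consumer by a unit link that fails with probability $\xi$. The pathwidth is at most $w+1$. With unit contracts, $1-EF=E\,\xi^{|C|}$, where $C$ is the producer's component in the surviving part of the original graph. Interpolation in $\xi$ yields $\Pr(C=V)$, and hence the count. This proves the first claim.

For the second, take a $q$-CNF formula with $\nu$ variables and $\mu$ nonempty clauses. Split the variables into $p\ge2$ groups, each with at most $B=2^{\lceil\nu/p\rceil}$ assignments. Put $M=pB$ and $\Phi=p(M+B)$. Encode the assignments of each group by distinct integers in $[M,M+B)$.

*The network.* All links are one-way. A *bundle* consists of $\Phi$ parallel unreliable unit arcs.

- Group $i$ has nodes $v_{i,0},\dots,v_{i,\mu}$. Reliable arcs of capacity $M+B$ lead from the producer to $v_{i,0}$ and from $v_{i,\mu}$ to the consumer.
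- Let $I_j$ be the set of groups that occur in clause $j$. For each tuple $(\alpha_i)_{i\in I_j}$ of codes that satisfies the clause, add a *gadget* with two new nodes $u,u'$. For $i\in I_j$ it has arcs $v_{i,j-1}\to u$ and $u'\to v_{i,j}$ of capacity $\alpha_i$. It also has an arc $u\to u'$ of capacity $\sum_i\alpha_i$. All these arcs are unreliable.
- For $i\notin I_j$, three bundles in series lead from $v_{i,j-1}$ to $v_{i,j}$.
- A *bypass* leads from the producer to the consumer. It consists of a reliable arc of capacity $pB$ followed by $3\mu$ bundles in series.

The network is acyclic, and every path from the producer to the consumer has exactly $3\mu$ unreliable arcs. Define the *weight* of a configuration as the total capacity of its surviving unreliable arcs. A configuration that carries a flow of value $\Phi$ has weight at least $3\mu\Phi$. Equality holds exactly when that flow saturates all surviving unreliable arcs. We claim that equality is attainable if and only if the formula is satisfiable.

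Given a satisfying assignment with codes $\alpha_i$, send $\alpha_i$ units through the nodes of group $i$, using the matching gadgets. Send the remaining $\Phi-\sum_i\alpha_i\le pB$ units through the bypass. Route integrally in the bundles, and let only the used arcs survive.

Conversely, suppose equality holds. Let $\varphi_i$ be the flow through $v_{i,0}$. Then

$$M+B\ \ge\ \varphi_i\ \ge\ \Phi-pB-(p-1)(M+B)=B>0.$$

Assume inductively that $\varphi_i$ units pass through $v_{i,j-1}$ for all $i$. At least one gadget of clause $j$ carries flow. Any gadget that does has its middle arc saturated, and hence all its arcs saturated. Two such gadgets would require $\varphi_i\ge2M>M+B$. So exactly one is used. Therefore $(\varphi_i)_{i\in I_j}$ encodes an assignment that satisfies clause $j$, and $\varphi_i$ units pass through $v_{i,j}$ for all $i$. The same numbers $\varphi_i$ serve every clause, so the formula is satisfiable.

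*The probabilities.* Let $k$ be the number of unreliable arcs and put $\theta=2^{-k-1}$. Let arc $l$ survive with probability $\theta^{\kappa_l}/(1+\theta^{\kappa_l})$. A configuration then has probability $\theta^{\text{weight}}/Z$, where $Z=\prod_l(1+\theta^{\kappa_l})$.

If the formula is satisfiable, the probability of carrying $\Phi$ units is at least $\theta^{3\mu\Phi}/Z$. Otherwise it is at most $2^k\theta^{3\mu\Phi+1}/Z$, which is half as much. This probability is the difference between the expected flows with both contracts equal to $\Phi$ and with both equal to $\Phi-1$. So two evaluations decide the formula.

*The running time.* Sweeping through the clauses, one gadget or bundle at a time, gives a path decomposition of width $p+O(q)$. Also $U=O(p^2B)$ and $L\le(\mu pB)^{O(q)}$. For constant $p$ and $q$, the assumed algorithm takes time

$$O\big(B^{(1-\epsilon)p+O(q)}\mu^{O(q)}\big).$$

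Choose $p$ large in terms of $q$ and $\epsilon$. The time is then $2^{(1-\epsilon/2)\nu}$ times a polynomial, for every $q$. This contradicts SETH. ∎

## 5 Conclusions

We have shown that the failure configurations of a stochastic transportation network can be aggregated without loss. The number of configurations required in the worst case is the number of pipelines on its terminals, regardless of the size of the network. The underlying summary, the joint laws of cut values along chains, survives both the joining of independent subnetworks and the elimination of nodes. This gives exact algorithms that are singly exponential in the treewidth, and for expected flows the dependence on the width and on the volume is conditionally optimal.

Several questions remain open. We have not shown that the factor $W^w$ in Theorem 1 is necessary. The number $D$ is a worst case over directed networks, and undirected or planar networks may need fewer configurations. Finally, Theorem 3 is exponential in the number of terminals because it preserves the whole objective. It would be interesting to know for which networks with many terminals a single exactly optimal allocation can be found faster.
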